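# An Exponential Mean-Square Lower Bound for Label Propagation without Echo Cancellation on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized belief propagation classifies the nodes of a graph by repeatedly multiplying a few seed labels with the adjacency matrix. Kumar, Langton and Gatterbauer learn its compatibility matrix from very sparse labels. They count non-backtracking paths for estimation, but drop the corresponding *echo cancellation* term for propagation. Can better compatibilities or more iterations compensate for the missing term?

We prove a lower bound in the sparse stochastic block model with balanced classes. We assume average degree $d\ge10$ and nontrivial compatibility eigenvalues of modulus at most $\max\{0.6,\,1-3\ln d/d\}$. The number of nodes tends to infinity while the labeled fraction $f$ and the number of iterations $r$ stay fixed. Then every degree-$r$ polynomial filter of the adjacency matrix, even one fitted to the ground truth, explains at most a fraction $\varepsilon+Cf\ln(r+2)$ of the variance of the classes. Here $C$ depends only on $\varepsilon$ and the model. A constant fraction thus requires $\exp(\Omega(1/f))$ iterations, however large the signal-to-noise ratio. With echo cancellation, $O(\log(1/f))$ iterations suffice above the Kesten–Stigum threshold.

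Under the same assumptions, adjacency eigenvectors can correlate with the classes only near atoms of the limiting spectrum. This includes eigenvectors in the interior of the spectrum. Our bounds concern real-valued scores, not their accuracy after rounding.

## 1 Introduction

In semi-supervised node classification, we are given a graph and the classes of a few nodes, and we want to predict the others. Linearized belief propagation (LinBP) [12] is a fast method that allows arbitrary compatibilities between classes. Its messages contain an *echo cancellation* (EC) term, which keeps information from returning along the edge on which it just arrived.

Kumar, Langton and Gatterbauer [16] turn LinBP into an end-to-end method for very sparse labels. They estimate the compatibility matrix $H$ from non-backtracking path counts and then iterate
$$F\leftarrow X+WFH, \tag{1}$$
where $W$ is the adjacency matrix and $X$ holds the seed labels. They omit EC because their simulations revealed no regime in which it consistently helps. They also observe that the true $H$ is not always the best matrix for (1). One may therefore hope to improve the method by tuning $H$, perhaps separately in each iteration.

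**Example 1.1 (Three classes).** Take average degree $25$ and the matrix
$$H=\begin{bmatrix}0.1&0.8&0.1\\0.8&0.1&0.1\\0.1&0.1&0.8\end{bmatrix}$$
from [16]. Its nontrivial eigenvalues are $\pm0.7$. The signal-to-noise ratio $25\cdot0.7^2=12.25$ is far above the Kesten–Stigum threshold $1$.

Let the graph size tend to infinity, and then let the labeled fraction $f$ tend to zero. Non-backtracking propagation explains over $91\%$ of the variance along either nontrivial eigenvector of $H$ in $O(\log(1/f))$ iterations. By our results, the fraction explained by (1) tends to zero, for any choice of matrices and any $e^{o(1/f)}$ iterations. Moreover, with high probability no eigenvector of $W$ with eigenvalue outside $(-1,1)$ explains more than $0.1\%$.

**Problem 1.2 (Propagation without EC).** How much of the variance of the classes can be explained by scores $F=\sum_{j=0}^rW^jXB_j$, if the $k\times k$ matrices $B_j$ may depend arbitrarily on the graph and on all true classes?

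It is well known that high-degree nodes dominate the *leading* eigenvectors of a sparse adjacency matrix. This does not settle Problem 1.2. A polynomial filter can suppress the extreme eigenvalues and select a narrow band inside the spectrum. If one informative eigenvector were hidden there, a sufficiently narrow filter could amplify it.

**Our contribution.** We show that no such hidden eigenvector exists. Let $d$ be the average degree, let $\lambda_*$ be the largest modulus of a nontrivial eigenvalue of $H$, and put $\theta_*=d\lambda_*$. Our lower bounds assume
$$d\ge10\qquad\text{and}\qquad\theta_*(\theta_*+1)<e^{0.95(d-\theta_*)}. \tag{A}$$
For $d\ge10$, this holds if $\lambda_*\le0.6$ or $\lambda_*\le1-3\ln d/d$. It therefore covers every $H$ with $\lambda_*<1$ once $d$ is large enough. In the balanced block model with $n\to\infty$ nodes, we prove the following.

1. For every $\varepsilon>0$, the explained variance in Problem 1.2 is at most $\varepsilon+C(d,H,\varepsilon)\,f\ln(r+2)$ (Theorem 4.5). Above the Kesten–Stigum threshold, this gives a doubly exponential gap between the iteration counts with and without EC.
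2. An eigenvector of $W$ can correlate with the classes only if its eigenvalue is close to an atom of the limiting spectrum. If the eigenvalue stays away from zero, the squared correlation is at most $e^{-0.95(d-\theta_*)}+o(1)$ even then (Theorem 4.6).

**Scope.** We measure the mean-square quality of the scores and do not bound the accuracy of their row-wise maximum. We treat the unnormalized matrix $W$ of (1), with $f$ and $r$ fixed as $n\to\infty$. The constant $C$ comes from a compactness argument and is presumably enormous. Our results are thus compatible with the simulations in [16].

**Summary of approach.** We compare the spectral measure $\nu$ of the class vector with the eigenvalue distribution $\mu$, which governs the noise from sampling the seeds. This takes three steps.

1. We express $\nu$ through the resolvent of a sparser graph whose nodes carry independent random potentials.
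2. We replace these potentials by others that give the same expected resolvent, but whose imaginary parts are mostly bounded away from zero. The main difficulty is to do this uniformly near *every* nonzero real spectral parameter.
3. Edges between such *absorbing* nodes can be deleted at the cost of a constant factor. The graph then falls into small pieces, on which $\nu$ and $\mu$ are comparable.

**Outline.** Section 2 gives the model and related work. Section 3 reduces Problem 1.2 to the two measures. Section 4 develops the lower bound. All proofs are in the appendix.

## 2 Formal setup and related work

### 2.1 Partially labeled block models

Let $H$ be a symmetric doubly stochastic $k\times k$ matrix. Each of $n$ nodes receives an independent uniform class $\sigma_v\in[k]$. Each pair $u,v$ is joined independently with probability $dkH_{\sigma_u\sigma_v}/n$. Each node is a seed independently with probability $f\in(0,1/2]$. Row $v$ of the $n\times k$ matrix $X$ is the indicator of $\sigma_v$ if $v$ is a seed, and is zero otherwise.

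Let $\xi_1=\mathbf 1,\xi_2,\dots,\xi_k$ be eigenvectors of $H$, orthonormal for the uniform distribution on $[k]$. Call their eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_k$, so that $\lambda_*=\max_{a\ge2}|\lambda_a|$.

A *contrast* is a function $\xi=\sum_{a\ge2}c_a\xi_a$ with $\sum_a c_a^2=1$. The standardized indicator of a class is an example. Its *class vector* is $y=(\xi(\sigma_v))_v$. A score vector $s$ *explains* the fraction $\langle s,y\rangle^2/(\|s\|^2\|y\|^2)$ of the variance. This equals one minus the relative squared error of the best multiple of $s$.

### 2.2 Linearized belief propagation

After $r$ iterations of (1), centered or not, every column of $F$ lies in
$$\mathcal K_r=\operatorname{span}\{W^jX_{:c}:0\le j\le r,\ c\in[k]\}.$$
So do the scores of Problem 1.2. Let $\mathrm{EV}_n(r,f)$ be the largest fraction of the variance explained by a vector in $\mathcal K_r$. The maximum is taken after the graph and the classes are drawn, so it covers every way of learning the matrices.

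Keeping EC in the message equations replaces $W^j$ by the matrix $W^{(j)}_{\mathrm{NB}}$ of non-backtracking path counts. The recurrence of [16] computes $W^{(j)}_{\mathrm{NB}}X$ at the same asymptotic cost per iteration as (1). Guarantees for seeded propagation of this type go back to the second-moment calculation of Kesten and Stigum [13]; see [9, 20].

**Contrast to our work.** These papers show that particular non-backtracking rules succeed. We bound all rules in $\mathcal K_r$ at once.

### 2.3 Spectral methods on sparse graphs

At constant average degree, the largest eigenvalue of $W$ is governed by the largest degree [14]. The resulting failure of classical spectral clustering motivated the non-backtracking operator [4, 15], graph powering [1], and the Bethe Hessian, whose guarantees now reach the Kesten–Stigum threshold [10]. In the *degree-regular* block model, $W$ itself has an eigenvalue separated from the bulk above that threshold [3].

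**Contrast to our work.** To our knowledge, no earlier lower bound for this model covers interior eigenvectors of $W$ or arbitrary polynomial filters of $W$.

### 2.4 Spectra of random trees

Let $T$ be the Galton–Watson tree with Poisson$(d)$ offspring, root $o$ and adjacency operator $A$. Almost surely, $A$ is essentially self-adjoint [5]. For $z$ in the upper half-plane $\mathbb H$, the resolvent entry $G(z)=(A-z)^{-1}_{oo}$ lies in $\mathbb H$ and satisfies $|G|\le1/\operatorname{Im}z$. It obeys the recursion
$$G\overset{d}{=}-\Big(z+\sum_{i=1}^NG_i\Big)^{-1}, \tag{2}$$
where $N$ is Poisson$(d)$ and the $G_i$ are independent copies of $G$ [2, 5].

For a measure $\kappa$ on $\mathbb R$, write $g_\kappa(z)=\int(x-z)^{-1}\kappa(dx)$. The limiting eigenvalue distribution $\mu$ of $W$ is given by $g_\mu=\mathbb EG$. It has an atom at every eigenvalue of a finite tree, and $\mu(\{0\})\ge e^{-d}$.

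The measure $\mu$ has a continuous part for $d>1$ [6] and an absolutely continuous part for large $d$ [2]. Bordiga, Cipolloni and Salvi [7] recently showed that for every $d>1$ it has an absolutely continuous part whose density is positive almost everywhere.

**Contrast to our work.** An informative eigenvector would sit at a single real number, so statements about almost every number cannot exclude it. We need estimates that are uniform on compact subsets of $\mathbb R\setminus\{0\}$, and we need them for $\nu$.

Several of our tools are borrowed. Trading Cauchy noise for imaginary parts is Lloyd's device [18]. Representing class correlations by percolation is standard for broadcasting on trees [11]. One step is a second-moment version of the spine change of measure [19]. The one deep external input is Li's Fourier decay theorem [17], which builds on work of Bourgain and Dyatlov [8].

## 3 Properties of label propagation

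### 3.1 Explained variance as a spectral quantity

Write $|v|$ for the depth of a node $v\in T$.

**Proposition 3.1 (Spectral formula).** For each eigenvalue $\lambda$ of $H$, there is a unique probability measure $\nu_\lambda$ with moments
$$\int x^j\,\nu_\lambda(dx)=\mathbb E\sum_{v\in T}\lambda^{|v|}(A^j)_{ov}. \tag{3}$$
The spectral measure of $W$ at $y/\sqrt n$ converges weakly in probability to $\sum_ac_a^2\nu_{\lambda_a}$. Moreover, $\mathrm{EV}_n(r,f)$ converges in probability to
$$\mathrm{EV}(r,f)=\sum_{a\ge2}c_a^2\max_{p\ne0,\ \deg p\le r}\frac{\big(\int p\,d\nu_{\lambda_a}\big)^2}{\int p^2d\nu_{\lambda_a}+\frac{1-f}f\int p^2d\mu}. \tag{4}$$

A good filter must therefore make $\int p^2d\nu$ larger than $\int p^2d\mu$ by a factor of order $1/f$.

### 3.2 Propagation with echo cancellation

The following standard calculation is our benchmark.

**Proposition 3.2 (Logarithmically many iterations).** Let $\xi=\xi_a$ with $a\ge2$, and suppose $\tau=d\lambda_a^2>1$. The fraction of the variance explained by $W^{(\ell)}_{\mathrm{NB}}X\xi$ converges in probability to
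$$\frac{\tau^\ell}{1/f+\sum_{j=1}^\ell\tau^j}\ \ge\ 1-\frac1\tau-\frac1{f\tau^\ell}.$$

## 4 The lower bound

### 4.1 Cauchy components of the tree resolvent

Let $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ be the projective line, and let $\iota(w)=-1/w$. For $w\in\mathbb H$, let $\gamma_w$ be the Cauchy law with location $\operatorname{Re}w$ and scale $\operatorname{Im}w$. For real $w$, let $\gamma_w=\delta_w$.

The *sweep* of a finite measure $\kappa$ on $\mathbb H\cup\mathbb R$ is $\kappa^\flat=\int\gamma_w\,\kappa(dw)$. We write $\mathrm{CP}(\kappa)$ for the law of the sum of the points of a Poisson process with intensity $\kappa$. We use three classical facts.

* **(F1)** $\gamma_w*\gamma_{w'}=\gamma_{w+w'}$. Hence sweeping commutes with convolution and with $\mathrm{CP}$.
* **(F2)** $\iota_*\gamma_w=\gamma_{\iota(w)}$ for $w\in\mathbb H$.
* **(F3)** $\int\varphi\,d\kappa=\int\varphi\,d\kappa^\flat$ if $\varphi$ is bounded and continuous on $\mathbb H\cup\mathbb R$ and holomorphic on $\mathbb H$.

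Let $m_z$ be the sweep of the law of $G(z)$. Then (2) becomes a recursion for real random variables:
$$m_z=\iota_*\rho_z,\qquad\rho_z=\gamma_z*\mathrm{CP}(d\,m_z). \tag{5}$$

In this subsection, $d\ge10$ and $J\subset\mathbb R\setminus\{0\}$ is compact. Put $S_J=\{E+i\eta:E\in J,\ 0<\eta\le1\}$.

A *boundary sequence* is a sequence $z_j\in S_J$ such that $z_j\to E\in J$ and $m_{z_j}$ converges weakly on $\hat{\mathbb R}$ to some law $m$. In that case $\rho_{z_j}\to\rho=\iota_*m$. By compactness, every sequence in $S_J$ with $\operatorname{Im}z_j\to0$ contains a boundary sequence.

**Lemma 4.1 (Boundary laws).** For every boundary sequence, $\rho(\mathbb R)>0.99$, and $\rho\ge c\gamma_i$ for some $c>0$.

Domination of a weak limit does not in general pass back to the sequence. Here it does, because the recursion (5) amplifies any Cauchy component that is too small.

**Lemma 4.2 (Uniform Cauchy component).** There is $c>0$ such that $m_z\ge c\gamma_i$ and $\operatorname{Im}g_\mu(z)\ge c$ for all $z\in S_J$.

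**Lemma 4.3 (Absorbing representation).** There is $\delta>0$ such that, for every $z\in S_J$, the law $m_z$ is the sweep of a law $\tilde m_z$ with mass $0.95$ on $\{\operatorname{Im}w\ge\delta\}$ and mass $0.05$ on $\mathbb R$.

Lemma 4.3 does not say that $\operatorname{Im}G(z)$ is typically bounded below. It says that the test functions of (F3) cannot distinguish $G(z)$ from a variable with that property.

### 4.2 Comparing signal and noise spectra

**Theorem 4.4 (Spectral comparison).** Assume (A). Let $\lambda\in\{\lambda_2,\dots,\lambda_k\}$, $\nu=\nu_\lambda$, $\theta=d|\lambda|$ and $p_0=e^{-0.95(d-\theta)}$. For every compact $J\subset\mathbb R\setminus\{0\}$, there is $C\ge1$ such that for all $z=E+i\eta\in S_J$ and $L\ge1$,
$$\operatorname{Im}g_\nu(z)\le C\Big(L\operatorname{Im}g_\mu(z)+\frac{e^{-L/C}}\eta\Big) \tag{6}$$
and
$$\operatorname{Im}g_\nu(z)\le C+\frac{p_0}\eta. \tag{7}$$

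Take $L$ of order $\ln(e/\eta)$ in (6) and use Lemma 4.2. At resolution $\eta$, the signal spectrum then exceeds the noise spectrum by at most a logarithmic factor.

### 4.3 Number of iterations

A polynomial of degree $r$ has resolution polynomial in $1/r$. This leads to our main result.

**Theorem 4.5 (Exponentially many iterations).** Assume (A). For every $\varepsilon>0$, there is $C=C(d,H,\varepsilon)$ such that for every contrast, every $f\in(0,1/2]$ and every $r\ge0$,
$$\mathrm{EV}(r,f)\le\varepsilon+Cf\ln(r+2).$$
In particular, $\mathrm{EV}(r,f)\ge2\varepsilon$ requires $r+2\ge\exp(\varepsilon/(Cf))$.

### 4.4 Individual eigenvectors

**Theorem 4.6 (No hidden signal eigenvector).** Assume (A), and fix a contrast and $\varepsilon>0$. There is a finite set $\mathcal E$ of atoms of $\mu$ with the following property. For every $\zeta>0$, with probability tending to one, every unit eigenvector $u$ of $W$ and its eigenvalue $E$ satisfy:

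1. $\langle u,y\rangle^2/n\le\varepsilon$ if $\operatorname{dist}(E,\mathcal E)\ge\zeta$;
2. $\langle u,y\rangle^2/n\le e^{-0.95(d-\theta_*)}+\varepsilon$ if $|E|\ge\zeta$.

The exceptional set is necessary. The restriction of $y$ to the isolated nodes is an eigenvector that explains a fraction $e^{-d}+o(1)$ of the variance.

## 5 Conclusions

Under (A), better compatibility estimates cannot repair the mean-square performance of (1) at vanishing label density. Even matrices fitted to the ground truth need exponentially many iterations. Above the Kesten–Stigum threshold, the remedy is cheap: the non-backtracking recurrence that [16] uses for estimation can also be used for propagation.

Three questions remain open.

* We do not know whether the factor $\ln(r+2)$ can be removed. If it can, no fixed number of iterations suffices once $f$ is small enough.
* We do not know whether a similar bound holds for classification accuracy.
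* We have not treated normalized adjacency matrices or parameters outside (A).

## Nomenclature

| Symbol | Meaning |
|---|---|
| $d,\ f,\ r$ | average degree, labeled fraction, number of iterations |
| $\mu,\ \nu_\lambda$ | eigenvalue distribution, spectral measure of a class vector |
| $\gamma_w,\ \kappa^\flat$ | Cauchy law, sweep of $\kappa$ |
| $\iota$ | the map $w\mapsto-1/w$ |
| $m_z,\ \rho_z$ | real laws in the recursion (5) |
| $P_\rho\kappa$ | $\iota_*(\rho*\kappa)$, for $\rho$ on $\mathbb R$ and $\kappa$ on $\hat{\mathbb R}$, with $x+\infty=\infty$ |

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

We use the standard local description of the block model (see, e.g., [4]). The empirical law of the neighborhoods of a fixed radius converges in probability to that of $T$. On $T$, the classes form a stationary tree-indexed Markov chain with transition matrix $H$, and the seeds are independent. All moments of neighborhood sizes are bounded in $n$. Node averages of weighted walk counts therefore converge in probability to their expectations on $T$.

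Put $y_a=(\xi_a(\sigma_v))_v$ and $x_a=X\xi_a$. On the tree,
$$\mathbb E[\xi_a(\sigma_o)\xi_b(\sigma_v)\mid T]=\delta_{ab}\lambda_a^{|v|}.$$
So the moments of the spectral measure of $W$ at $y_a/\sqrt n$ converge to the right side of (3).

These moments determine a measure. Indeed, a finite graph has at most $\sum_v\deg(v)^j$ walks of length $j$, by Hölder's inequality along the stationary random walk. The $j$th limiting moment thus has modulus at most $\mathbb EN^j\le(d+j)^j$, where $N$ is Poisson$(d)$. Carleman's condition holds. This gives existence and uniqueness of $\nu_{\lambda_a}$.

For every polynomial $q$, we obtain in the same way
$$\begin{aligned}
n^{-1}\langle y_a,q(W)y_b\rangle&\to\delta_{ab}\textstyle\int q\,d\nu_{\lambda_a},\\
n^{-1}\langle x_a,q(W)y_b\rangle&\to\delta_{ab}\,f\textstyle\int q\,d\nu_{\lambda_a},\\
n^{-1}\langle x_a,q(W)x_b\rangle&\to\delta_{ab}\big(f^2\textstyle\int q\,d\nu_{\lambda_a}+f(1-f)\int q\,d\mu\big).
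\end{aligned}$$
The last term comes from closed walks, whose endpoints are both seeds with probability $f$ instead of $f^2$. The first line and the method of moments give the claimed weak convergence.

The vectors $W^jx_a$ with $j\le r$ and $a\in[k]$ span $\mathcal K_r$. Their normalized Gram matrix converges to a matrix that is block diagonal in $a$. It is positive definite because $\mu$ has infinite support. The normalized squared length of the projection of $y$ onto $\mathcal K_r$ therefore converges, and its limit is (4). ∎

### A.2 Proof of Proposition 3.2

On $T$, the score of the root is the sum $S$ of $\xi(\sigma_v)$ over the seeds at depth $\ell$. Thus $\mathbb E[S\xi(\sigma_o)]=f(d\lambda_a)^\ell$.

For $1\le j\le\ell$, the expected number of ordered pairs of nodes at depth $\ell$ and mutual distance $2j$ is $d^{\ell+j}$. Hence
$$\mathbb ES^2=fd^\ell+f^2d^\ell\sum_{j=1}^\ell\tau^j.$$
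This gives the stated limit. Its reciprocal is at most $\tau/(\tau-1)+1/(f\tau^\ell)$. The inequality follows from $1/(s+t)\ge1/s-t$ for $s\ge1$ and $t\ge0$. ∎

## B Proofs for Section 4

We write $P_\rho\kappa=\iota_*(\rho*\kappa)$. The underlying map $(t,x)\mapsto\iota(t+x)$ is continuous on $\mathbb R\times\hat{\mathbb R}$. Along a boundary sequence, we abbreviate $m_j=m_{z_j}$ and $\rho_j=\rho_{z_j}$.

We use the following special case of [17, Theorem 1.5].

**Theorem B.1 (Li).** Consider a compactly supported probability measure on $\mathrm{SL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $\kappa$ be its stationary probability measure on $\hat{\mathbb R}$, which is unique. There is $\epsilon>0$ with the following property. If $\varphi,\psi$ are smooth real functions on $\hat{\mathbb R}$ with $|\psi|\le1$ and $\varphi'\ne0$ on the support of $\psi$, then $|\int e^{it\varphi}\psi\,d\kappa|\le t^{-\epsilon}$ for all sufficiently large $t$.

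### B.1 Proof of Lemma 4.1

Put $u=\rho(\mathbb R)$, $s=m(\{\infty\})=\rho(\{0\})$ and $m^\circ=m|_{\mathbb R}$.

**Step 1: the recursion in the limit.** Choose $M_j\to\infty$ so slowly that $m_j'=m_j|_{[-M_j,M_j]}$ converges weakly on $\mathbb R$ to $m^\circ$. By (5),
$$\rho_j=\mathrm{CP}(d\,m_j')*\big[\gamma_{z_j}*\mathrm{CP}(d(m_j-m_j'))\big].$$
The first factor converges on $\mathbb R$ to $\mathrm{CP}(d\,m^\circ)$. Along a subsequence, the second converges on $\hat{\mathbb R}$. Let $\omega$ be the restriction of its limit to $\mathbb R$.

The Poisson process in the second factor is empty with probability tending to $e^{-ds}$. Therefore
$$\rho|_{\mathbb R}=\omega*\mathrm{CP}(d\,m^\circ),\qquad\omega\ge e^{-ds}\delta_E,\qquad u=\omega(\mathbb R)\ge e^{-ds}. \tag{8}$$
In particular, for every integer $t\ge0$,
$$\rho\ge e^{-d}\frac{d^t}{t!}\,\delta_E*(m^\circ)^{*t}. \tag{9}$$

Since $s\le u$, (8) gives $du\,e^{du}\ge d>e$. Hence $du>1$.

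By (9), $\rho$ has an atom at $E$. Since $E\ne0$, the measure $m^\circ$ has an atom at $-1/E$. By (9) again, $\rho$ has a second atom at $E-1/E$.

**Step 2: a stationary measure $\kappa\ll m$.** Choose a continuous compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ at these two atoms and satisfies $d\int\chi\,d\rho>1$. Put $u_j=\int\chi\,d\rho_j$ and $\bar\rho_j=\chi\rho_j/u_j$. Then $\bar\rho_j$ converges to a compactly supported law $\bar\rho$ with at least two atoms.

Realize $\rho_j$ as the law of $Y=Y_0+\sum_iZ_i$. Here $Y_0\sim\gamma_{z_j}$, and the $Z_i$ form an independent Poisson process of intensity $d\,m_j$. For a probability density $h\in L^2(m_j)$, put
$$S=\frac1{du_j}\sum_ih(Z_i)\,\chi(Y-Z_i).$$
By the Mecke formula for Poisson processes, every bounded measurable $\varphi$ satisfies
$$\mathbb E[S\varphi(\iota(Y))]=\frac1{u_j}\int h(x)\,\mathbb E[\chi(Y)\varphi(\iota(Y+x))]\,m_j(dx)=\int\varphi\,dP_{\bar\rho_j}(hm_j).$$
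Since $\iota(Y)\sim m_j$, the law $P_{\bar\rho_j}(hm_j)$ has density $h'=\mathbb E[S\mid\iota(Y)]$ with respect to $m_j$.

Apply the Mecke formula to the diagonal and off-diagonal terms of $S^2$, and use $0\le\chi\le1$. This gives
$$\|h'\|^2_{L^2(m_j)}\le\mathbb ES^2\le\frac{\|h\|^2_{L^2(m_j)}}{du_j}+\frac1{u_j^2}.$$
The limit of $du_j$ exceeds $1$. So for large $j$, all iterates started from $h=1$ have squared norm at most a constant $B$ independent of $j$.

By convexity, the averages $\kappa_j=j^{-1}\sum_{t=0}^{j-1}P_{\bar\rho_j}^tm_j$ satisfy
$$\Big(\int\varphi\,d\kappa_j\Big)^2\le B\int\varphi^2dm_j.$$
They also satisfy $\|P_{\bar\rho_j}\kappa_j-\kappa_j\|_{\mathrm{TV}}\le2/j$. Let $\kappa$ be a subsequential weak limit on $\hat{\mathbb R}$. Then $P_{\bar\rho}\kappa=\kappa$, and $(\int\varphi\,d\kappa)^2\le B\int\varphi^2dm$ for all continuous $\varphi$. By regularity of Borel measures, $\kappa\ll m$.

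**Step 3: an absolutely continuous part.** The map $x\mapsto\iota(t+x)$ is the action of $\Phi_t=\left[\begin{smallmatrix}0&-1\\1&t\end{smallmatrix}\right]$. For $t\ne t'$, the matrices $\Phi_t^{-1}\Phi_{t'}$ and $\Phi_{t'}\Phi_t^{-1}$ are nontrivial upper and lower unipotent matrices. Together they generate a Zariski dense subgroup of $\mathrm{SL}_2(\mathbb R)$. Thus Theorem B.1 applies to $\kappa$.

Each $\Phi_t$ sends $\infty$ to $0$, so $\kappa(\mathbb R)>0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ with compact support and $\psi\kappa\ne0$. Apply Theorem B.1 with $\varphi(x)=x$ near this support. The Fourier transform of $\psi\kappa$ decays polynomially, so some convolution power $(\psi\kappa)^{*t}$ is absolutely continuous.

We have $(\psi\kappa)^{*t}\ll(m^\circ)^{*t}$, so $(m^\circ)^{*t}$ is not singular. By (9), the absolutely continuous part of $\rho$ has some mass $\alpha>0$. That of $m=\iota_*\rho$ has the same mass.

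**Step 4: the bound on $u$.** Put $a=d\alpha>0$. In (8), consider the configurations with at least one Poisson point from the absolutely continuous part of $m^\circ$. They contribute an absolutely continuous measure of mass $u(1-e^{-a})$. Hence $\alpha\ge u(1-e^{-a})$ and $s\le ue^{-a}$. Together with (8), this gives
$$ds\le\frac a{e^a-1}<1,\qquad u\ge e^{-ds},\qquad du\le\frac a{1-e^{-a}}\le a+1.$$

Now use $d\ge10$ and apply these inequalities repeatedly. First, $u>1/e$ gives $a>2.67$ and $ds<0.2$. Next, $u>0.81$ gives $a>7$ and $ds<0.007$. Therefore $u>0.99$.

**Step 5: positivity everywhere.** Let $O\subset\hat{\mathbb R}$ be the open set of points that have a neighborhood on which $\rho$ dominates a positive multiple of $\gamma_i$. Since $\iota_*\gamma_i=\gamma_i$, the corresponding set for $m$ is $\iota(O)$. By (9),
$$x_1,\dots,x_t\in\iota(O)\cap\mathbb R,\ t\ge1\quad\Longrightarrow\quad E+x_1+\dots+x_t\in O. \tag{10}$$

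By Step 3, $m^\circ$ dominates a nonzero measure with a bounded density. The convolution square of that measure has a continuous density. Hence $O\ne\emptyset$ by (9).

Thus $\iota(O)$ contains an open interval of numbers of one sign. Finite sums of its elements cover all sufficiently large numbers of that sign. By (10), $O$ contains a half-line of that sign, so $\iota(O)$ also contains an interval of the opposite sign. Sums from the two intervals cover $\mathbb R$, which gives $\mathbb R\subset O$.

In particular $0\in O$, so $\infty\in\iota(O)$. Translation by $E$ changes the density of $\gamma_i$ by a bounded factor. Hence (9) with $t=1$ gives $\infty\in O$. Compactness of $\hat{\mathbb R}$ now yields $\rho\ge c\gamma_i$. ∎

### B.2 Proof of Lemma 4.2

The density of $\gamma_w$ with respect to $\gamma_i$ is
$$K(w,x)=\frac{(1+x^2)\operatorname{Im}w}{|x-w|^2},\qquad K(w,\infty)=\operatorname{Im}w.$$
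It is positive and continuous on $\mathbb H\times\hat{\mathbb R}$, and it satisfies $K(\iota(w),\iota(x))=K(w,x)$.

Let $\epsilon(z)$ be the largest number with $m_z\ge\epsilon(z)\gamma_i$. By (5), $m_z\ge e^{-d}\gamma_{\iota(z)}$. So $\epsilon(z)$ is positive, and it is bounded below when $\operatorname{Im}z$ is. Suppose its infimum over $S_J$ is zero. Then there is a boundary sequence with $\epsilon_j=\epsilon(z_j)\to0$. Let $\rho$, $u=\rho(\mathbb R)$ and $c$ be as in Lemma 4.1.

**Step 1: a pointwise bound for the limit.** Put $w_0=i$ and $w_l=\iota(t_l+w_{l-1})$. Define
$$D_\ell(x)=\int_{\mathbb R^\ell}K(w_\ell,x)\,\rho(dt_1)\cdots\rho(dt_\ell).$$
We claim that
$$D_\ell(x)\ge\frac{c^2}{10}u^{\ell-2}\qquad\text{for all }x\in\hat{\mathbb R},\ \ell\ge3. \tag{11}$$

First let $x\ne0$, so that $\iota(x)$ is finite. If $w\in\mathbb H$ and $|w|\le1$, then $\rho\ge c\gamma_i$ and (F1) give
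$$\int_{\mathbb R}K(\iota(t+w),x)\,\rho(dt)\ge cK(w+i,\iota(x))\ge c/5.$$
An interval of length $2$ has $\gamma_i$-mass at most $1/2$. So for any $w_{\ell-2}$, the real numbers $t_{\ell-1}$ with $|w_{\ell-1}|\le1$ have $\rho$-mass at least $c/2$. The remaining variables contribute $u^{\ell-2}$. This proves the bound for $x\ne0$ and all $\ell\ge2$.

For $x=0$, we have $K(w_\ell,0)=\operatorname{Im}w_{\ell-1}=K(w_{\ell-1},\infty)$. Hence $D_\ell(0)=uD_{\ell-1}(\infty)$, and (11) follows.

Since $du>1$, we can fix $\ell\ge3$ with $d^\ell D_\ell\ge3$ everywhere.

**Step 2: amplification.** Write $|\kappa|$ for the total mass of $\kappa$. Starting from $\kappa_{j,0}=\epsilon_j\gamma_i$, define
$$\rho_{j,l}=\gamma_{z_j}*\mathrm{CP}(d(m_j-\kappa_{j,l})),\qquad\kappa_{j,l+1}=d\,e^{-d|\kappa_{j,l}|}P_{\rho_{j,l}}\kappa_{j,l}.$$
By induction, $\kappa_{j,l}\le m_j$. To see this, split the Poisson process in (5) into parts with intensities $d\kappa_{j,l}$ and $d(m_j-\kappa_{j,l})$. Then $\kappa_{j,l+1}$ is the contribution to $m_j$ of the event that the first part has exactly one point.

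For $l\le\ell$, we have $|\kappa_{j,l}|\le d^l\epsilon_j\to0$. Hence $\|\rho_{j,l}-\rho_j\|_{\mathrm{TV}}\to0$, and so $\rho_{j,l}\to\rho$. By (F1) and (F2), the density of $\kappa_{j,\ell}$ with respect to $\gamma_i$ is $(1+o(1))\epsilon_jd^\ell D^{(j)}$, where
$$D^{(j)}(x)=\int_{\mathbb R^\ell}K(w_\ell,x)\prod_{l=1}^\ell\rho_{j,l-1}(dt_l).$$

The integrand is nonnegative and jointly continuous. Inserting compactly supported cutoffs shows that $\liminf_jD^{(j)}(x_j)\ge D_\ell(x)$ whenever $x_j\to x$, also along subsequences. By compactness of $\hat{\mathbb R}$,
$$\liminf_j\ \inf_x\ d^\ell D^{(j)}(x)\ge3.$$
Thus $m_j\ge\kappa_{j,\ell}\ge2\epsilon_j\gamma_i$ for large $j$. This contradicts the maximality of $\epsilon_j$, so $\inf_{S_J}\epsilon(z)>0$.

Finally, the density of $m_z$ with respect to $\gamma_i$ is $\mathbb EK(G(z),x)$. It is continuous at $x=\infty$ because $G(z)$ is bounded. Its value there is $\operatorname{Im}g_\mu(z)$, which is therefore at least $\epsilon(z)$. ∎

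### B.3 Proof of Lemma 4.3

There is $M$ with $\rho_z([-M,M])\ge0.99$ for all $z\in S_J$. Otherwise, choose $z_j$ with $\rho_{z_j}([-j,j])<0.99$. The laws $\rho_z$ are tight when $\operatorname{Im}z$ is bounded below, so $\operatorname{Im}z_j\to0$. A boundary subsequence then contradicts Lemma 4.1.

Call $\beta>0$ *attainable* if there is a compact set $\mathcal C\subset\mathbb H$ with this property: for every $z\in S_J$, some measure $\kappa$ on $\mathcal C$ has mass $\beta$ and satisfies $\kappa^\flat\le m_z$. Positive numbers below an attainable number are attainable. By Lemma 4.2, some $\beta$ is attainable, with $\mathcal C=\{i\}$.

Suppose $\beta$ is attainable. Take independent variables
$$U\sim\mathrm{CP}(d\kappa),\qquad Y'\sim\gamma_z*\mathrm{CP}(d(m_z-\kappa^\flat)).$$
By (F1), $\rho_z$ is the sweep of the law of $U+Y'$. It is also the convolution of the law of $Y'$ with $\mathrm{CP}(d\kappa^\flat)$, and the latter laws are tight uniformly in $z$. Hence $\mathbb P(|Y'|\le M')\ge0.98$ for some $M'$ independent of $z$.

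Consider the event that $|Y'|\le M'$ and that $U$ has between $1$ and $N_0$ summands. For a large constant $N_0$, it has probability at least $0.97(1-e^{-d\beta})$. On this event, $\iota(U+Y')$ lies in a compact subset of $\mathbb H$ that does not depend on $z$. By (F2), the sweep of its law restricted to the event is at most $m_z$. So $0.97(1-e^{-d\beta})$ is attainable.

For $d\ge10$, the iterates of $\beta\mapsto0.97(1-e^{-d\beta})$ from any positive value converge to a fixed point above $0.96$. Hence $0.95$ is attainable after finitely many steps. With the corresponding $\kappa$, put $\tilde m_z=\kappa+(m_z-\kappa^\flat)$. ∎

### B.4 Proof of Theorem 4.4

A walk from $o$ to $v$ has length congruent to $|v|$ modulo $2$. By (3), changing the sign of $\lambda$ reflects $\nu$ about zero, and $\mu$ is symmetric. We may therefore assume $\lambda\ge0$. Since $\theta\le\theta_*$, condition (A) gives
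$$\theta(\theta+1)p_0<1. \tag{12}$$

**Step 1: a core with independent potentials.** Take an Erdős–Rényi graph on $n$ nodes with edge probability $\theta/n$. Call it the *core*, and let $W_0$ be its adjacency matrix. Join each core node to the roots of Poisson$(d-\theta)$ independent copies of $T$. The resulting adjacency operator is essentially self-adjoint, since it differs from a direct sum of such operators by finitely many edges.

Seen from a uniform core node, this graph converges locally to $T$. The core becomes the cluster of the root when each edge is kept independently with probability $\lambda$. A node $v\in T$ belongs to this cluster with probability $\lambda^{|v|}$.

Let $\mathbf 1$ be the indicator of the core. The expected spectral measure at $\mathbf 1/\sqrt n$ has moments converging to (3), so it converges to $\nu$. Similarly, the expected spectral measure at a uniform core node converges to $\mu$.

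By the Schur complement formula, the core block of the resolvent is
$$R=(W_0-z-\operatorname{diag}(V_v))^{-1},$$
where $V_v$ is the sum of Poisson$(d-\theta)$ independent copies of $G(z)$. The $V_v$ are independent of each other and of $W_0$. With $Q=(R-R^*)/(2i)$, we obtain
$$n^{-1}\mathbb E\langle\mathbf 1,Q\mathbf 1\rangle\to\operatorname{Im}g_\nu(z),\qquad n^{-1}\mathbb E\operatorname{tr}Q\to\operatorname{Im}g_\mu(z). \tag{13}$$

**Step 2: exchanging the potentials.** As a function of one $V_v$, the matrix $R$ is holomorphic for $\operatorname{Im}V_v>-\eta$. Its norm is at most $1/\eta$ on $\mathbb H\cup\mathbb R$. The law of $V_v$ has the same sweep as $\mathrm{CP}((d-\theta)\tilde m_z)$.

Apply (F3) to one node at a time. It shows that (13) remains true when the $V_v$ are independent with law $\mathrm{CP}((d-\theta)\tilde m_z)$. We use these new potentials from now on.

Call $v$ *absorbing* if $\operatorname{Im}V_v\ge\delta$. By Lemma 4.3, nodes are absorbing independently with probability $1-p_0$.

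Let $\Gamma=\operatorname{diag}(\eta+\operatorname{Im}V_v)$. The matrix $R^{-1}$ is a real symmetric matrix minus $i\Gamma$. Therefore
$$Q=R^*\Gamma R,\qquad\|\Gamma^{1/2}R\Gamma^{1/2}\|\le1. \tag{14}$$
In particular,
$$\langle\mathbf 1,Q\mathbf 1\rangle=\|\Gamma^{1/2}R\mathbf 1\|^2\le\sum_v\Gamma_{vv}^{-1}.$$
Taking expectations and using (13) gives $\operatorname{Im}g_\nu(z)\le1/\delta+p_0/\eta$. This proves (7).

**Step 3: deleting edges.** Fix an integer $\Delta$, to be chosen in Step 4. Delete every core edge whose two endpoints are absorbing and have core degree at most $\Delta$. Let $B$ be the adjacency matrix of the deleted edges. Then $\|\Gamma^{-1/2}B\Gamma^{-1/2}\|\le\Delta/\delta$.

Define $R'$ and $Q'$ with $W_0-B$ in place of $W_0$. They also satisfy (14). The identity $R=R'-RBR'$ gives
$$\Gamma^{1/2}R=\big(I-\Gamma^{1/2}R\Gamma^{1/2}\cdot\Gamma^{-1/2}B\Gamma^{-1/2}\big)\Gamma^{1/2}R'.$$
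The same holds with $R$ and $R'$ exchanged and $B$ negated. With $C_1=(1+\Delta/\delta)^2$, we conclude that
$$Q\preceq C_1Q'\qquad\text{and}\qquad Q'\preceq C_1Q.$$

The positive semidefinite matrix $Q'$ is block diagonal over the components of the remaining graph. For a component $\mathcal C$ with block $Q'_{\mathcal C}$,
$$\langle\mathbf 1_{\mathcal C},Q'\mathbf 1_{\mathcal C}\rangle\le|\mathcal C|\,\|Q'_{\mathcal C}\|\le|\mathcal C|\min\{\operatorname{tr}Q'_{\mathcal C},\,1/\eta\}.$$
Let $n_L$ be the number of nodes in components of size greater than $L$. Summing over the components yields
$$\langle\mathbf 1,Q\mathbf 1\rangle\le C_1^2L\operatorname{tr}Q+C_1n_L/\eta. \tag{15}$$

**Step 4: the components are small.** Whether a node is counted by $n_L$ depends on a neighborhood of bounded radius. So $\mathbb En_L/n$ converges to the corresponding probability on the Poisson$(\theta)$ Galton–Watson tree with independent absorbing marks.

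Give a tree node type I if it is absorbing and has fewer than $\Delta$ children. Give it type II otherwise. Every remaining edge has an endpoint of type II. The component of the root is therefore contained in a two-type branching process, in which type I nodes keep only their type II children and type II nodes keep all their children.

As $\Delta\to\infty$, the mean matrix of this process tends to
$$\begin{bmatrix}0&\theta p_0\\\theta(1-p_0)&\theta p_0\end{bmatrix}.$$
This matrix has spectral radius below $1$, because $\theta p_0+\theta^2p_0(1-p_0)<1$ by (12). Fix $\Delta$ so that the process is subcritical.

Its offspring numbers have exponential moments, so its total size has an exponential tail. Hence $\lim_n\mathbb En_L/n\le C_2e^{-L/C_2}$, where $C_2$ depends only on $d$ and $\theta$. Taking expectations in (15) and using (13) proves (6). ∎

### B.5 Proof of Theorem 4.5

By (4), it suffices to treat one measure $\nu=\nu_{\lambda_a}$ with $a\ge2$. Choose $M>1$ so that the set $J=\{1/M\le|x|\le M\}$ satisfies $\nu(J\cup\{0\})\ge1-\varepsilon$. Put $J'=\{1/(2M)\le|x|\le2M\}$. Below, $C$ denotes constants that depend only on $d$, $H$ and $\varepsilon$.

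Apply (6) on $J'$ with $L$ a sufficiently large multiple of $\ln(e/\eta)$. Together with Lemma 4.2, this gives
$$\operatorname{Im}g_\nu(E+i\eta)\le C\ln(e/\eta)\operatorname{Im}g_\mu(E+i\eta)\qquad(E\in J',\ 0<\eta\le1). \tag{16}$$
By Lemma 4.2 and Stieltjes inversion, $\mu$ also dominates a positive multiple of Lebesgue measure on $J'$.

Let $\deg p\le r$, and put $I_\mu=\int p^2d\mu$ and $I_\nu=\int p^2d\nu$. On each of the two intervals of $J'$, Markov's polynomial inequality gives
$$\sup|(p^2)'|\le C(r+2)^2\sup p^2.$$
So $p^2$ is at least half its supremum on a subinterval of length at least $1/(C(r+2)^2)$. It follows that $\sup_{J'}p^2\le C(r+2)^2I_\mu$.

Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $J$ and vanishes outside $J'$. Then $h=\chi p^2$ satisfies
$$\|h\|_\infty+\operatorname{Lip}(h)\le C(r+2)^4I_\mu.$$
Take $\eta=(r+2)^{-8}$. Since $\int\min(|t|,1)\,\gamma_{i\eta}(dt)\le C\sqrt\eta$, we get $\|h*\gamma_{i\eta}-h\|_\infty\le CI_\mu$.

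For every probability measure $\kappa$ on $\mathbb R$,
$$\int h*\gamma_{i\eta}\,d\kappa=\frac1\pi\int h(E)\operatorname{Im}g_\kappa(E+i\eta)\,dE.$$
Apply this to $\nu$ and $\mu$, and use (16) and $h\ge0$. We obtain
$$\int_Jp^2d\nu\le\int h\,d\nu\le CI_\mu+C\ln(e/\eta)\Big(\int h\,d\mu+CI_\mu\Big)\le C\ln(r+2)\,I_\mu.$$
At zero, $p(0)^2\nu(\{0\})\le e^dI_\mu$ because $\mu(\{0\})\ge e^{-d}$. Hence $\int_{J\cup\{0\}}p^2d\nu\le\Lambda I_\mu$ with $\Lambda=C\ln(r+2)$.

Split $\int p\,d\nu$ over $J\cup\{0\}$ and its complement, and apply the Cauchy–Schwarz inequality twice:
$$\Big(\int p\,d\nu\Big)^2\le\big(\sqrt{\varepsilon I_\nu}+\sqrt{\Lambda I_\mu}\big)^2\le\Big(\varepsilon+\frac{f\Lambda}{1-f}\Big)\Big(I_\nu+\frac{1-f}fI_\mu\Big).$$
Since $f\le1/2$, each maximum in (4) is at most $\varepsilon+2f\Lambda$. ∎

### B.6 Proof of Theorem 4.6

For every probability measure $\kappa$, we have $\eta\operatorname{Im}g_\kappa(E+i\eta)\to\kappa(\{E\})$ as $\eta\downarrow0$. For $E\ne0$ and $a\ge2$, inequalities (6) and (7) therefore give
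$$\nu_{\lambda_a}(\{E\})\le C\big(L\mu(\{E\})+e^{-L/C}\big),\qquad\nu_{\lambda_a}(\{E\})\le e^{-0.95(d-\theta_*)}.$$
If $\mu(\{E\})=0$, letting $L\to\infty$ shows that $\nu_{\lambda_a}(\{E\})=0$. Zero is itself an atom of $\mu$. Hence every atom of $\bar\nu=\sum_ac_a^2\nu_{\lambda_a}$ is an atom of $\mu$. Let $\mathcal E$ be the finite set of atoms of $\bar\nu$ with mass at least $\varepsilon$.

Suppose $U\subset\mathbb R$ is closed, $b>0$, and $\bar\nu(\{E\})<b$ for all $E\in U$. Then $U$ is covered by finitely many closed sets of $\bar\nu$-mass less than $b$: one tail set $\{|x|\ge M\}$ and finitely many small intervals.

Let $\nu_n$ be the spectral measure of $W$ at $y/\sqrt n$. By Proposition 3.1 and the portmanteau theorem, each of these sets has $\nu_n$-mass less than $b$ with probability tending to one. On that event, every unit eigenvector $u$ with eigenvalue $E\in U$ satisfies
$$\langle u,y\rangle^2/n\le\nu_n(\{E\})<b.$$

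For part 1, take $U=\{E:\operatorname{dist}(E,\mathcal E)\ge\zeta\}$ and $b=\varepsilon$. For part 2, take $U=\{|E|\ge\zeta\}$ and $b=e^{-0.95(d-\theta_*)}+\varepsilon$. ∎
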